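# Undecidability of Finite Termination for the D-Gap Gauss-Newton Method with Minimum-Norm Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanzow and Fukushima asked whether their Gauss-Newton method for the D-gap function $g_{\alpha\beta}$, with exact linear solves, is finite on affine box constrained variational inequalities. We show that it need not be. Moreover, in exact arithmetic, with zero stopping tolerance and minimum-norm solutions of singular systems, its termination is undecidable. Let $0<\alpha<\beta$ be rational and let $\omega=\sqrt{\beta(\beta-\alpha)}$. The method is finite whenever the matrix of the problem satisfies $\|M-\beta I\|<\omega$. For every $\omega'>\omega$ we construct a single linear complementarity problem, with a symmetric positive definite rational matrix satisfying $\|M-\beta I\|\le\omega'$, for which no algorithm can decide whether the method stops from a given rational starting point. Below the threshold, and from starting points with $g_{\alpha\beta}\le1$, the worst-case number of iterations needed to reach gradient norm $\varepsilon$ is $\Theta(\varepsilon^{-2+4/\kappa})$, where $\kappa>2$ is the exponent in the descent test. This order is attained in the plane by multiples of the identity.

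**Key words:** D-gap function, linear complementarity problem, generalized Newton method, finite termination, undecidability

**Abbreviated title:** Termination of the D-Gap Gauss-Newton Method.

## 1. Introduction

Let $S=\prod_{i=1}^n[l_i,u_i]$ be a box with possibly infinite bounds, and let $F(x)=Mx+q$. The problem $\mathrm{VI}(S,F)$ asks for a point $x^*\in S$ with

$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in S.$$

For $S=\mathbb R^n_+$ this is the linear complementarity problem. For symmetric positive definite $M$ it is the optimality condition of a strictly convex quadratic program. Put

$$f_\gamma(x):=\max_{y\in S}\Big\{F(x)^T(x-y)-\frac\gamma2\|x-y\|^2\Big\}.\tag{1.1}$$

For $0<\alpha<\beta$, the *D-gap function* of Peng [12] and Yamashita, Taji and Fukushima [16] is $g_{\alpha\beta}:=f_\alpha-f_\beta$. It is nonnegative and continuously differentiable on $\mathbb R^n$, and its zeros are the solutions of $\mathrm{VI}(S,F)$.

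Kanzow and Fukushima [7] minimize $g_{\alpha\beta}$ by a safeguarded Gauss-Newton method. They prove superlinear convergence under assumptions that include positive definiteness of the generalized Hessians at the solution. Their paper ends with two questions. The first asks for conditions under which $g_{\alpha\beta}$ is convex, and sufficient conditions for affine $F$ are now known [13, 14, 15]. The second asks whether the method, with exact linear solves, is finite when $F$ is affine.

This paper deals with the second question. The answer turns on the number

$$\omega:=\sqrt{\beta(\beta-\alpha)},\qquad \beta-\alpha<\omega<\beta.$$

If $\|M-\beta I\|<\omega$, standard arguments show that $g_{\alpha\beta}$ is strongly convex and that the method is finite. We prove two limits on improving this statement.

First, let $\alpha,\beta$ be rational. Every larger ball about $\beta I$ contains a symmetric positive definite matrix on which the method simulates a prescribed counter machine, and stops exactly when the machine halts (Theorem 4.1). Termination is therefore undecidable for one fixed problem. The simulation uses only full Newton steps, taken at points where $g_{\alpha\beta}$ is twice differentiable, and it works from open sets of starting points.

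Second, inside the ball we determine the exact order of the worst-case iteration count (Theorem 5.1). The count can be exponential in the length of the data even when $n=2$ and $M$ is a multiple of the identity.

The first result concerns exact arithmetic and stopping tolerance zero. It uses singular Newton systems, as any counterexample with a P-matrix must (Proposition 3.1). The algorithm in [7] accepts any solution of such a system, and we take the one of minimum norm. Our systems are consistent and positive semidefinite, so this is the solution found by conjugate gradients, the iterative solver used in [7], when started at zero and run to completion. The second result involves only positive definite systems and needs no such convention.

Finite termination is known, under regularity assumptions, for several related methods. Examples are that of Fischer and Kanzow [6] and a later method of Kanzow and Fukushima [8], which takes its Newton steps from the natural residual. On the negative side, the Newton-min method without line search can cycle on P-matrix problems [1], and one of its globalizations can need $n$ iterations [4]. Slow convergence of Newton's method on smooth nonconvex functions is shown in [3]. Predicting the path of the simplex method with Dantzig's rule is PSPACE-complete [5].

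The idea of simulating machines by piecewise affine maps is well established [2, 9], and we borrow it. The difficulty here is that the map is not ours to choose, since it must be the Newton iteration of a prescribed merit function. We know of no earlier undecidability result for a Newton-type method applied to a strictly convex quadratic program.

Section 2 recalls the method and the facts we need. Section 3 contains the positive result and a counterexample in three variables. The simulation is constructed in Section 4, iteration counts are treated in Section 5, and Section 6 closes with some remarks. All norms are Euclidean or spectral. We write $g=g_{\alpha\beta}$ and $G=\nabla g$.

## 2. Mathematical Background

The maximum in (1.1) is attained at $y_\gamma(x)=\mathrm{Proj}_S(x-F(x)/\gamma)$. From [7, (2.3)] and [16, Proposition 3.1] we have

$$G(x)=M^T(y_\beta(x)-y_\alpha(x))+\beta(x-y_\beta(x))-\alpha(x-y_\alpha(x)),\tag{2.1}$$

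$$\frac{\beta-\alpha}2\|x-y_\beta(x)\|^2\le g(x)\le\frac{\beta-\alpha}2\|x-y_\alpha(x)\|^2.\tag{2.2}$$

For each $i$ and each $\gamma\in\{\alpha,\beta\}$, choose one of the expressions $l_i$, $x_i-F_i(x)/\gamma$, $u_i$ (excluding infinite bounds) and substitute it for $y_i$ in (1.1). The resulting difference $f_\alpha-f_\beta$ is a quadratic function, which we call a *piece* of $g$. The piece is *active* at $x$ if each $x_i-F_i(x)/\gamma$ lies in $(-\infty,l_i]$, $[l_i,u_i]$ or $[u_i,\infty)$, according to the choice made. An active piece has the same value and gradient as $g$ at $x$. Its Hessian is

$$V=(\beta-\alpha)I-\frac1\beta(M-\beta I)^TD_\beta(M-\beta I)+\frac1\alpha(M-\alpha I)^TD_\alpha(M-\alpha I),\tag{2.3}$$

where $D_\gamma$ is diagonal, with entry 1 where the middle expression was chosen and 0 elsewhere.

Let $\mathcal V(x)$ be the set of Hessians of the pieces active at $x$. For affine $F$ this is the set defined by [7, (6.9)]. We say that $x$ has a *tie* if some $x_i-F_i(x)/\gamma$ equals $l_i$ or $u_i$. If there is no tie, then $\mathcal V(x)=\{\nabla^2g(x)\}$.

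The following is Algorithm 7.1 of [7] for affine $F$, with exact minimum-norm solves.

**Algorithm 2.1**

(S.0) Fix $\rho>0$, $\kappa>2$, $\sigma\in(0,1/2)$, $\delta\in(0,1)$, $\varepsilon\ge0$ and $x^0\in\mathbb R^n$. Put $k=0$.

(S.1) Stop if $\|G(x^k)\|\le\varepsilon$.

(S.2) Take $V_k\in\mathcal V(x^k)$, and let $d^k$ be the minimum-norm solution of $V_kd=-G(x^k)$. Use $d^k=-G(x^k)$ instead if the system has no solution, or if its minimum-norm solution violates

$$G(x^k)^Td^k\le-\rho\|d^k\|^\kappa.\tag{2.4}$$

(S.3) Find the largest $t_k\in\{1,\delta,\delta^2,\dots\}$ with

$$g(x^k+t_kd^k)\le g(x^k)+\sigma t_kG(x^k)^Td^k.\tag{2.5}$$

(S.4) Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one, and return to (S.1).

In Sections 3 and 4 we take $\varepsilon=0$. An affine map with a P-matrix is a Lipschitz continuous uniform P-function, so [7, Theorems 3.1, 4.1, 5.1 and 7.1(a)] give the following.

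**Proposition 2.1** *Let $M$ be a P-matrix. Then $g$ has exactly one stationary point $x^*$, this point solves $\mathrm{VI}(S,F)$, and $g(x)\ge c\|x-x^*\|^2$ for some $c>0$ and all $x$. Every infinite run of Algorithm 2.1 has $x^*$ as an accumulation point.*

A *counter machine* has two counters $A,B$ with nonnegative integer values and a finite set $\Sigma$ of states. These include an initial state and a different halting state $H$. Each state $s\ne H$ tests one counter and has two *rules*. Its zero rule applies when that counter is zero, and its positive rule applies otherwise. A rule names the next state and changes the tested counter by $-1$, $0$ or $1$, where $-1$ is allowed only in a positive rule.

On input $m$, the machine starts in the initial state with $(A,B)=(m,0)$. By adding two states that empty the counters, we may and do assume that it reaches $H$ only with $A=B=0$.

**Proposition 2.2** (Minsky [11, Chapter 14]) *There is a counter machine for which it is undecidable whether it halts on a given input.*

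## 3. Finite Termination and a Counterexample

We begin with the positive result. Its proof is the usual argument for piecewise affine equations (compare [6, 8]), and we include it to locate the threshold.

**Proposition 3.1** *If $M$ is a P-matrix and all matrices (2.3) are nonsingular, then Algorithm 2.1 stops at the solution after finitely many iterations. Both hypotheses hold if $\|M-\beta I\|<\omega$, and in that case $g$ is strongly convex.*

**Proof.** There are finitely many pieces, each active on a closed set. So every piece active at a point $x$ sufficiently near $x^*$ is also active at $x^*$. For such $x$ and every $V\in\mathcal V(x)$,

$$G(x)=V(x-x^*),\qquad g(x)=\tfrac12(x-x^*)^TV(x-x^*).$$

The Newton direction is therefore $d=x^*-x$, and $G(x)^Td=-2g(x)\le-2c\|d\|^2$. This gives (2.4) near $x^*$, and (2.5) holds for the unit step. By Proposition 2.1, no run is infinite.

If $\|M-\beta I\|<\omega$, then $M$ is positive definite because $\omega<\beta$. By (2.3), every piece has Hessian $V\succeq\beta^{-1}(\omega^2-\|M-\beta I\|^2)I\succ0$. Since $g$ is continuously differentiable, it is strongly convex. □

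The condition $\|M-\beta I\|<\omega$ can be written as $M+M^T\succ\alpha I+M^TM/\beta$. Conditions of this kind go back to [13, 14, 15].

Now let $S=\mathbb R^n_+$, and let $x$ have no tie. The *type* of an index $i$ at $x$ is the pair of signs of

$$\big(F_i(x)-\alpha x_i,\;F_i(x)-\beta x_i\big).$$

By (2.3), the form $\xi^TV\xi$ with $V=\nabla^2g(x)$ is a sum of one term per index:

$$\begin{array}{c|l}
\text{type}&\text{term}\\\hline
(+,+)&(\beta-\alpha)\xi_i^2\\
(-,-)&(\alpha^{-1}-\beta^{-1})(M\xi)_i^2\\
(+,-)&(\beta-\alpha)\xi_i^2-\beta^{-1}\big((M\xi)_i-\beta\xi_i\big)^2\\
(-,+)&(\beta-\alpha)\xi_i^2+\alpha^{-1}\big((M\xi)_i-\alpha\xi_i\big)^2
\end{array}\tag{3.1}$$

Only the third term is indefinite. The first does not involve row $i$ of $M$, a fact that will allow us to make $M$ symmetric.

**Lemma 3.1** *Let $S=\mathbb R^n_+$. Suppose that $x\ne0$ has no tie and that every index with $q_i\ne0$ has type $(+,+)$. Let $\bar x$ be the orthogonal projection of $x$ onto the kernel of $V=\nabla^2g(x)$. If*

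$$\rho\|x\|^\kappa\le2g(x)\quad\text{and}\quad g(\bar x)\le(1-2\sigma)g(x),\tag{3.2}$$

*then Algorithm 2.1 moves from $x$ to $\bar x$ by a full Newton step.*

**Proof.** Near $x$, each index contributes to $g$ a quadratic form in $(x_i,F_i(x))$, and for type $(+,+)$ this form depends on $x_i$ alone. Hence $g$ agrees near $x$ with a homogeneous quadratic, so $G(x)=Vx$ and $2g(x)=x^TVx$. In particular $G(x)\ne0$, by (3.2).

The solutions of the Newton system form the set $-x+\ker V$, whose shortest element is $d=\bar x-x$. We have $\|d\|\le\|x\|$ and $G(x)^Td=-2g(x)$. The two inequalities in (3.2) now give (2.4) and (2.5) with $t_k=1$. □

**Example 3.1** Take $\alpha=5$, $\beta=10$, $S=\mathbb R^3_+$, $q=0$ and

$$M=\begin{pmatrix}9&7&0\\7&9&0\\-2&-2&3\end{pmatrix},\qquad x^0=(-1,7,4)^T.$$

The symmetric part of $M$ is strictly diagonally dominant, so $F$ is strongly monotone. Since $F(x^0)=(40,56,0)^T$, the types are $(+,+)$, $(+,-)$ and $(-,-)$. Hence

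$$10\,\xi^TV\xi=(\xi_1+7\xi_2)^2+(3\xi_3-2\xi_1-2\xi_2)^2.$$

The kernel is spanned by $(7,-1,4)^T$, and the projection of $x^0$ onto it is $(7,-1,4)^T/33$.

The function $g$ is positively homogeneous of degree two and invariant under exchanging $x_1$ and $x_2$. Also $g(x^0)=115.2$. With the values $\rho=10^{-8}$, $\kappa=2.1$ and $\sigma=10^{-4}$ used in [7], condition (3.2) thus holds at every step, and

$$x^k=33^{-k}(-1,7,4)^T\quad(k\text{ even}),\qquad x^k=33^{-k}(7,-1,4)^T\quad(k\text{ odd}).$$

The method never stops.

## 4. Simulation of Counter Machines

Example 3.1 is a damped oscillator. We shall run several such oscillators side by side and store the configuration of a machine in the ratios of their amplitudes. Additional variables compare the amplitudes and change the damping factors. One more variable per oscillator acts as a brake, making the Hessian nonsingular when the machine halts.

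Throughout this section $\alpha$ and $\beta$ are rational, $\rho,\kappa,\sigma,\delta$ are as in (S.0), and $S=\mathbb R^n_+$. We fix a counter machine and a number $\omega'>\omega$, and assume without loss of generality that $\omega'<\beta$. Put

$$C_1=\frac{\beta-\alpha}2\Big(1-\frac{\omega'}\beta\Big)^2,\qquad C_2=\frac{\beta-\alpha}2\Big(\frac{2\beta}\alpha\Big)^2.$$

The construction uses rational numbers $\mu>0$, $\theta>1$ and $\tau>0$, chosen in this order. With $\Lambda=\omega^2+4\mu^2$ and $\chi=3\mu^2/\Lambda$, we require

$$\mu<\beta-\alpha,\qquad3\mu^2<\omega^2,\qquad C_2\chi^2<(1-2\sigma)C_1,\qquad\tau<\frac{(\beta-\alpha)\mu}{2\theta}.\tag{4.1}$$

We first describe the encoding. The set of *registers* is $\mathcal R=\{0,A,B\}\cup\Sigma$. A configuration of the machine is represented by an integer vector $\nu$ indexed by $\mathcal R$. Here $\nu_0=0$, the entries $\nu_A,\nu_B$ are the counter values, and for $s\in\Sigma$ the entry $\nu_s$ is 0 if $s$ is the current state and 1 otherwise. Applying a rule $r$ adds to $\nu$ a fixed vector $\Delta^r\in\{-1,0,1\}^{\mathcal R}$ with $\Delta^r_0=0$.

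Let $\psi=1-1/\theta$. A positive vector $\lambda\in\mathbb R^{\mathcal R}$ *encodes* $\nu$ if

$$\big|\theta^{\nu_i}\lambda_i/\lambda_0-1\big|\le\psi^2/8\quad\text{for all }i\in\mathcal R.\tag{4.2}$$

For a rule $r$ of a state $s$ that tests the counter $K$, define the linear form

$$T_r(\lambda)=\begin{cases}\frac\psi2\lambda_0-(\lambda_0-\lambda_K)-(\lambda_0-\lambda_s)&\text{if }r\text{ is the zero rule},\\[2pt]-\frac\psi2\lambda_0+(\lambda_0-\lambda_K)-\frac1\psi(\lambda_0-\lambda_s)&\text{if }r\text{ is the positive rule}.\end{cases}$$

Also put $T_H(\lambda)=\frac\psi2\lambda_0-(\lambda_0-\lambda_H)$.

**Lemma 4.1** *Let $\lambda$ encode a configuration. Then $T_r(\lambda)$ is positive if rule $r$ applies, and negative otherwise. Moreover, $0<T_H(\lambda)<\lambda_0$ if the state is $H$, and $T_H(\lambda)<0$ otherwise.*

**Proof.** Suppose first that $\lambda_i=\theta^{-\nu_i}\lambda_0$ for all $i$. Then $\lambda_0-\lambda_i$ is zero if $\nu_i=0$, and lies in $[\psi\lambda_0,\lambda_0)$ otherwise. So each form has the asserted sign and absolute value at least $\psi\lambda_0/2$, with equality for $T_H$.

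In general, (4.2) changes each $\lambda_i$ with $i\neq0$ by at most $\psi^2\lambda_0/8$. It therefore changes each form by at most $\psi\lambda_0/4$. □

We now define the complementarity problem. Every nonnegative rational number is a sum of four rational squares. Choose $v^0=(v_1,v_2,v_3,v_4)\in\mathbb Q^4$ with $\|v^0\|^2=\omega^2-3\mu^2$, and let $v^1=(-v_2,v_1,-v_4,v_3)$. Then $v^1$ is orthogonal to $v^0$ and has the same norm. The vectors

$$w^0=(-\mu,\mu,-\mu,v^0),\qquad w^1=(\mu,-\mu,-\mu,v^1)$$

in $\mathbb Q^7$ satisfy

$$\|w^0\|^2=\|w^1\|^2=\omega^2,\qquad(w^0)^Tw^1=-\mu^2.\tag{4.3}$$

For each rule $r$ and register $i$, choose at most four positive rationals $h_j$, $j\in J(r,i)$, such that

$$\sum_{j\in J(r,i)}h_j^2=\Lambda\big(\theta^{1+\Delta^r_i}-1\big).\tag{4.4}$$

The index sets $J(r,i)$ are taken to be disjoint, and they may be empty.

The variables of the problem are:

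- for each register $i$, a block $X_i=(a_i^0,a_i^1,b_i,p_i)\in\mathbb R^7$, where $p_i\in\mathbb R^4$ and $b_i$ is the brake;
- for each register $i$, a scalar $c_i$;
- for each $j$ in one of the sets $J(r,i)$, a scalar $z_j$.

For $e\in\{0,1\}$, define $\pi^e(x)\in\mathbb R^{\mathcal R}$ by $\pi^e_i(x)=(v^e)^Tp_i/\|v^e\|^2$. If $X_i=\lambda_iw^e$ for all $i$, then $\pi^e(x)=\lambda$ and $\pi^{1-e}(x)=0$.

Write $(Mx)[\,\cdot\,]$ for the component of $Mx$ belonging to a variable, and set

$$\begin{aligned}
(Mx)[a_i^e]&=\beta a_i^e+(w^e)^TX_i,\\
(Mx)[b_i]&=\alpha b_i-\mu(a_i^0+a_i^1)-\tau T_H(\pi^0(x))+\tau\pi_i^1(x),\\
(Mx)[c_i]&=\beta\big(c_i-2\mu\pi_i^0(x)-2\mu\pi_i^1(x)\big),\\
(Mx)[z_j]&=\beta\big(z_j-\tau T_r(\pi^0(x))+h_j\pi_i^1(x)\big)\qquad(j\in J(r,i)).
\end{aligned}\tag{4.5}$$

The principal submatrix that (4.5) defines on the variables $a,b,c,z$ is symmetric. We take the principal submatrix on the variables $p$ to be $\beta I$, and fill in the rest of their rows so that $M$ is symmetric. Finally, $q$ equals 1 on the variables $p$ and 0 elsewhere. Since $q\ge0$, the origin solves the problem.

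**Lemma 4.2** *If first $\mu$, then $\theta-1$, and then $\tau$ are chosen small enough, then (4.1) holds and $\|M-\beta I\|<\omega'$. In that case $M$ is positive definite and*

$$C_1\|x\|^2\le g(x)\le C_2\|x\|^2\quad\text{for all }x.\tag{4.6}$$

**Proof.** The assertion about (4.1) is clear. Remove from $M-\beta I$ all terms that carry an explicit factor $\mu$, $h_j$ or $\tau$. What remains is a direct sum of a zero matrix, scalars $\alpha-\beta$, and blocks

$$\begin{pmatrix}0&E^T\\E&0\end{pmatrix},\qquad E=(v^0\;\,v^1).$$

Its norm is $\max\{\beta-\alpha,\|v^0\|\}<\omega$. The number of variables is bounded in terms of the machine alone. The terms with factor $\mu$ tend to zero with $\mu$. For fixed $\mu$, those with a factor $h_j$ tend to zero as $\theta\downarrow1$. For fixed $\mu$ and $\theta$, the others tend to zero with $\tau$. This proves the norm bound, and positive definiteness follows from $\omega'<\beta$.

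Since $q\ge0$, we have $\|y_\gamma(x)\|\le\|I-M/\gamma\|\,\|x\|$. The matrix norm here is at most $\omega'/\beta$ for $\gamma=\beta$, and at most $2\beta/\alpha-1$ for $\gamma=\alpha$. Now (4.6) follows from (2.2). □

Fix such $\mu,\theta,\tau$, and choose $R_0>0$ with

$$2\beta R_0\le\min\{1,\alpha\},\qquad\rho R_0^{\kappa-2}\le2C_1.\tag{4.7}$$

The iterates will be combinations of the following vectors, whose unlisted components are zero:

$$\begin{aligned}
P_i&:\quad X_i=w^0,\quad c_i=2\mu;\\
Q_i^r&:\quad X_i=w^1,\quad c_i=2\mu,\quad z_j=-h_j\ \ (j\in J(r,i)).
\end{aligned}$$

Vectors belonging to different registers have disjoint supports. By (4.3) and (4.4),

$$\|P_i\|^2=\Lambda,\qquad\|Q_i^r\|^2=\Lambda\theta^{1+\Delta_i^r},\qquad P_i^TQ_i^r=3\mu^2.\tag{4.8}$$

Put $P(\lambda)=\sum_i\lambda_iP_i$ and $Q^r(\lambda)=\sum_i\lambda_iQ_i^r$.

**Lemma 4.3** *Let $\lambda>0$ and $\|x\|<R_0$. In each case below, $x$ has no tie, the variables $p$ have type $(+,+)$, and $V=\nabla^2g(x)$ is positive semidefinite with the stated kernel.*

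*(a) If $x=P(\lambda)$, and $\lambda$ encodes a configuration to which rule $r$ applies, then $\ker V=\mathrm{span}\{Q_i^r:i\in\mathcal R\}$.*

*(b) If $x=Q^r(\lambda)$ for some rule $r$, then $\ker V=\mathrm{span}\{P_i:i\in\mathcal R\}$.*

*(c) If $x=P(\lambda)$, and $\lambda$ encodes the configuration with state $H$ and both counters zero, then $\ker V=\{0\}$.*

**Proof.** We have $X_i=\lambda_iw^e$, with $e=0$ in cases (a) and (c) and $e=1$ in case (b). We first determine all types.

*The variables $p$.* For $\gamma\in\{\alpha,\beta\}$ we have $\|(M-\gamma I)x\|\le2\beta\|x\|<1$. Since $q$ equals 1 on these variables, their type is $(+,+)$.

*The variables $a$.* For $a_i^e=-\mu\lambda_i$, the two numbers defining the type are

$$(\beta-\alpha)(\beta-\mu)\lambda_i\quad\text{and}\quad\omega^2\lambda_i,$$

so the type is $(+,+)$. For $a_i^{1-e}=\mu\lambda_i$ they are

$$\mu(\beta-\alpha-\mu)\lambda_i\quad\text{and}\quad-\mu^2\lambda_i,$$

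so the type is $(+,-)$.

*The variables $b$.* Here $b_i=-\mu\lambda_i$ and $a_i^0+a_i^1=0$. The first number is $-\tau T_H(\lambda)$ if $e=0$, and $\tau\lambda_i$ if $e=1$. The second exceeds the first by $(\beta-\alpha)\mu\lambda_i$. In cases (a) and (b) the type is therefore $(+,+)$. In case (c) all $\nu_i\le1$, so $\lambda_i\ge\lambda_0/(2\theta)$. Lemma 4.1 and (4.1) then give

$$0<\tau T_H(\lambda)<(\beta-\alpha)\mu\lambda_i,$$

and the type is $(-,+)$.

*The variables $c$.* These are positive and their components of $F$ vanish. Their type is $(-,-)$.

*The variables $z$.* Let $j\in J(r',i)$. If $e=0$, then $z_j=0$ and its component of $F$ is $-\beta\tau T_{r'}(\lambda)$. By Lemma 4.1 the type is $(-,-)$ in case (a) with $r'=r$, and $(+,+)$ otherwise. If $e=1$, then $(z_j,(Mx)[z_j])$ is either $(-h_j\lambda_i,0)$ or $(0,\beta h_j\lambda_i)$. In both cases the type is $(+,+)$.

Now apply (3.1) to an arbitrary vector $\xi$, whose components we mark with a tilde. The form $\xi^TV\xi$ is the sum of

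$$\sum_{i\in\mathcal R}\Big((\beta-\alpha)\|\tilde X_i\|^2-\frac1\beta\big((w^{1-e})^T\tilde X_i\big)^2\Big)\tag{4.9}$$

and positive multiples of the squares of the following linear forms:

- $(M\xi)[c_i]$, for every $i$;
- $\tilde z_j$ if $z_j$ has type $(+,+)$, and $(M\xi)[z_j]$ if it has type $(-,-)$;
- in case (c) only, $(M\xi)[b_i]-\alpha\tilde b_i$, for every $i$.

Since $\|w^{1-e}\|^2=\beta(\beta-\alpha)$, the Cauchy-Schwarz inequality shows that (4.9) is nonnegative. It vanishes exactly when $\tilde X_i=\lambda_i'w^{1-e}$ for all $i$ and some real numbers $\lambda'_i$. Thus $V$ is positive semidefinite, and its kernel consists of the vectors of this shape on which the listed forms vanish.

For such vectors, the first group of forms gives $\tilde c_i=2\mu\lambda_i'$. The second gives $\tilde z_j=-h_j\lambda'_i$ in case (a) for $j\in J(r,i)$, and $\tilde z_j=0$ otherwise. This proves (a) and (b). In case (c) the third group gives $\tau\lambda_i'=0$ for all $i$, so $\xi=0$. □

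We can now state the main result.

**Theorem 4.1** *Let $0<\alpha<\beta$ be rational, let $\rho,\kappa,\sigma,\delta$ be as in (S.0), let $\varepsilon=0$, and let $\omega'>\omega$. For every counter machine there are a dimension $n$, a symmetric positive definite $M\in\mathbb Q^{n\times n}$ with $\|M-\beta I\|\le\omega'$, a vector $q\in\{0,1\}^n$, and a computable sequence of points $\hat x^m\in\mathbb Q^n$ with the following properties. If Algorithm 2.1 is applied on $S=\mathbb R^n_+$ from any point in a suitable neighborhood of $\hat x^m$, then:*

*(a) every iteration is a full Newton step, taken from a point without ties at which the Hessian is positive semidefinite;*

*(b) if the machine halts on input $m$ after $N$ steps, the algorithm stops at the solution $0$ after exactly $2N+1$ iterations;*

*(c) if the machine does not halt on input $m$, the algorithm does not stop, and its iterates converge to $0$ Q-linearly but not superlinearly.*

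**Proof.** Take $M$ and $q$ as constructed above. By (4.1), (4.6) and (4.7), condition (3.2) holds whenever $\|x\|<R_0$ and $\|\bar x\|\le\chi\|x\|$. As the inequalities in (4.1) are strict, this remains true with a slightly larger number than $\chi$, still less than 1.

By (4.8), the projection of $P(\lambda)$ onto the span of the $Q_i^r$ is $Q^r(\lambda')$, where

$$\lambda_i'=\chi\,\theta^{-1-\Delta_i^r}\lambda_i.\tag{4.10}$$

The projection of $Q^r(\lambda')$ onto the span of the $P_i$ is $P(\chi\lambda')$. In both projections, the norm of the part belonging to register $i$ is multiplied by $\chi\theta^{-(1+\Delta_i^r)/2}$. Hence in both cases

$$\frac\chi\theta\|x\|\le\|\bar x\|\le\chi\|x\|.\tag{4.11}$$

Suppose that $\|P(\lambda)\|<R_0$ and that $\lambda$ encodes a configuration $\nu$ to which rule $r$ applies. By Lemmas 3.1 and 4.3, the algorithm performs the two full steps

$$P(\lambda)\ \longmapsto\ Q^r(\lambda')\ \longmapsto\ P(\chi\lambda'),$$

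and it stays in the ball of radius $R_0$. Since $\Delta_0^r=0$, formula (4.10) gives

$$\theta^{\nu_i+\Delta_i^r}\lambda_i'/\lambda_0'=\theta^{\nu_i}\lambda_i/\lambda_0.$$

So $\lambda'$ and $\chi\lambda'$ encode the next configuration, and the errors in (4.2) do not grow. If instead $\lambda$ encodes the halting configuration, the same lemmas show that the next iterate is $0$.

Fix a positive rational $\lambda_0$ with $\Lambda|\mathcal R|\lambda_0^2<R_0^2$. Let $\nu$ be the initial configuration for input $m$, and put $\hat x^m=P(\lambda)$ with $\lambda_i=\theta^{-\nu_i}\lambda_0$. Induction and (4.11) prove (a), (b) and (c) for $x^0=\hat x^m$.

A point $x^0$ sufficiently near $\hat x^m$ has the same types, hence the same Hessian, and it satisfies (3.2). Its successor is $Q^r(\lambda'')$, with $\lambda''$ as close as we please to the vector $\lambda'$ in (4.10). Thus $\lambda''$ encodes the second configuration, and the induction continues as before. □

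**Corollary 4.1** *Under the assumptions of Theorem 4.1, there is one linear complementarity problem, with a symmetric positive definite rational matrix satisfying $\|M-\beta I\|\le\omega'$, for which it is undecidable whether Algorithm 2.1 stops from a given rational starting point. No computable function of the binary length of the starting point bounds the number of iterations in the runs that do stop.*

**Proof.** Apply Theorem 4.1 to the machine of Proposition 2.2. A decision procedure, or a computable bound, would decide its halting problem. □

Both statements also hold on the cube $[0,1]^n$. Indeed, (4.7) gives $x_i-F_i(x)/\gamma<1$ whenever $\|x\|<R_0$, so the upper bounds play no role.

The construction also limits the local theory. Theorem 7.1(c) of [7] gives superlinear convergence under a linear independence condition, called Assumption (A), together with positive definiteness of the generalized Hessians at the solution. At a nondegenerate solution, positive definiteness follows from Assumption (B) of [7], which asks that certain principal submatrices of the Jacobian be nonsingular. At a degenerate solution, (B) is not an adequate substitute.

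**Corollary 4.2** *The problem in Theorem 4.1 can be chosen so that its solution satisfies Assumptions (A) and (B) of [7].*

**Proof.** Assumption (B) holds because $M$ is positive definite. The degenerate indices are those with $q_i=0$. By [7, Proposition 6.1], Assumption (A) holds if the unit vectors and the rows of $M$ with these indices are together linearly independent. It suffices that the rows be independent when restricted to the columns with $q_i=1$.

Give each variable $b_i$, $c_i$ and $z_j$ a new partner variable, with $q$-entry 1 and diagonal entry $\beta$. Couple the two by a small nonzero rational entry, placed symmetrically in $M$. The independence now follows from that of $v^0$ and $v^1$. Lemma 4.2 remains valid if the new entries are small enough.

In Lemma 4.3, extend all vectors by zeros. The partners have type $(+,+)$, and they otherwise enter $\xi^TV\xi$ only inside squares with positive coefficients. So they vanish on the kernel, and the proof of Theorem 4.1 is unchanged. □

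## 5. Iteration Counts Below the Threshold

Fix real $0<\alpha<\beta$ and $\rho,\kappa,\sigma,\delta$ as in (S.0). For $\varepsilon>0$, let $N(\varepsilon)$ be the supremum of the number of iterations of Algorithm 2.1 over all dimensions, all boxes, all affine maps with $\|M-\beta I\|<\omega$, and all starting points with $g(x^0)\le1$. In this section the constants $c>0$, which may change from line to line, and those in $O(\cdot)$ and $\Theta(\cdot)$ depend only on the six fixed parameters. Put $\vartheta=1-2/\kappa$.

**Lemma 5.1** *We have $N(\varepsilon)=O(\varepsilon^{-2\vartheta})$ as $\varepsilon\downarrow0$.*

**Proof.** By (2.3), all pieces satisfy $0\prec V\preceq LI$ with $L=\beta-\alpha+(\omega+\beta-\alpha)^2/\alpha$. So $G$ is $L$-Lipschitz, and $\|G\|^2\le2Lg$ because $g\ge0$.

We also need the reverse inequality (see [10] for inequalities of this kind). Let $v=y_\beta(x)-y_\alpha(x)$. The vector $\gamma(x-y_\gamma(x))-F(x)$ is normal to $S$ at $y_\gamma(x)$. Monotonicity of the normal cone and (2.1) give

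$$v^TG(x)\ge v^TMv\ge(\beta-\omega)\|v\|^2.$$

By (2.1) again, $(\beta-\alpha)(x-y_\alpha(x))=G(x)-(M-\beta I)^Tv$. Together with (2.2), these relations yield $\|G(x)\|^2\ge c\,g(x)$.

Consider one iteration and put $\Gamma=-G(x^k)^Td^k$. The Lipschitz bound shows that

$$t_k\ge\min\Big\{1,\frac{2\delta(1-\sigma)\Gamma}{L\|d^k\|^2}\Big\}.$$

A gradient step therefore decreases $g$ by at least $c\,g(x^k)$. For a Newton step we have $\Gamma\ge\|G(x^k)\|^2/L$, and $\|d^k\|^2\le(\Gamma/\rho)^{2/\kappa}$ by (2.4). The decrease is then at least $c\min\{\Gamma,\Gamma^{1+\vartheta}\}$. Since $g(x^k)\le1$, in both cases

$$g(x^{k+1})\le g(x^k)-c\,g(x^k)^{1+\vartheta}.$$

It follows that $g(x^k)^{-\vartheta}\ge ck$ as long as $g(x^k)>0$. If $\|G(x^k)\|>\varepsilon$, then $g(x^k)>\varepsilon^2/(2L)$, and so $k=O(\varepsilon^{-2\vartheta})$. □

**Theorem 5.1** *We have $N(\varepsilon)=\Theta(\varepsilon^{-2+4/\kappa})$ as $\varepsilon\downarrow0$. The lower bound is attained with $n=2$ and $F(x)=mx$, for a scalar $m$ and a box that depend on $\varepsilon$.*

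**Proof.** Only the lower bound remains. Let $t$ be a small power of $\delta$. We construct a problem on which the step length equals $t$ for at least $c/t$ iterations.

Take $S=[-u,u]\times\mathbb R$ and $\beta<m<\beta+\omega$. Put

$$K=\Big(\frac1\alpha-\frac1\beta\Big)m^2,\qquad\eta=\frac{\omega^2-(m-\beta)^2}\beta,\qquad\zeta_\gamma=\frac{\gamma u}{m-\gamma}.$$

Then $g(x)=\phi(x_1)+\frac K2x_2^2$, where $\phi$ is even and convex. By (2.3), $\phi''=K$ on $(0,\zeta_\alpha)$ and $\phi''=\eta$ on $(\zeta_\alpha,\zeta_\beta)$. Note that $\zeta_\beta/\zeta_\alpha>\beta/\alpha$.

Since $\eta\downarrow0$ as $m\uparrow\beta+\omega$, for small $t$ we can choose $m$ so that

$$R:=\frac{t(K-\eta)}{(2-t)\eta}\in\Big(1,\frac\beta\alpha\Big).\tag{5.1}$$

Then $\eta=tK/(t+(2-t)R)=\Theta(t)$. The point $\zeta=R\zeta_\alpha$ lies in $(\zeta_\alpha,\zeta_\beta)$, and

$$\phi'(\zeta)=K\zeta_\alpha+\eta(\zeta-\zeta_\alpha)=2\eta\zeta/t.$$

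At $x=(\pm\zeta,s)$ the Newton direction is thus $d=(\mp2\zeta/t,-s)$, and

$$-G(x)^Td=\Gamma_1+\Gamma_2,\qquad\Gamma_1=\frac{2\zeta\phi'(\zeta)}t=\Theta(\zeta^2/t),\qquad\Gamma_2=Ks^2.$$

Put $b=(1-\sigma)\Gamma_2/\Gamma_1$, and suppose that

$$\sigma+\tfrac13(1-\delta)\le b<\sigma+1-\delta.\tag{5.2}$$

Then $|s|=\Theta(\zeta/\sqrt t)$ and $\|d\|=\Theta(\zeta/t)$. Hence (2.4) holds if $\zeta^{\kappa-2}$ is at most a sufficiently small constant times $t^{\kappa-1}$. Choose $u$ so that this is true and $\zeta=\Theta(t^{(\kappa-1)/(\kappa-2)})$. For small $t$ we then have

$$g(x)=O(\zeta^2/t)\le1,\qquad\|G(x)\|\ge K|s|\ge c\,t^{1/(2\vartheta)}.\tag{5.3}$$

Consider a trial step length $t'\ge t/\delta$. It moves $|x_1|$ from $\zeta$ to $\zeta(2t'/t-1)$. By convexity, $\phi$ increases by at least $(t'-t)\Gamma_1\ge t'(1-\delta)\Gamma_1$. The second summand of $g$ decreases by at most $t'\Gamma_2$. The upper bound in (5.2) says that

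$$(1-\delta)\Gamma_1-\Gamma_2>-\sigma(\Gamma_1+\Gamma_2),$$

so $t'$ is rejected.

The step length $t$ leads to $(\mp\zeta,(1-t)s)$ and decreases $g$ by $t(1-t/2)\Gamma_2$. It is accepted if $(1-t)b\ge\sigma$, which follows from (5.2) for small $t$.

Each such iteration multiplies $b$ by $(1-t)^2$. Start with $b$ between $\sigma+\frac23(1-\delta)$ and $\sigma+1-\delta$. Then (5.2), and with it (5.3), persists for at least $c/t$ iterations. Finally, let $t$ be the smallest power of $\delta$ for which the lower bound in (5.3) exceeds $\varepsilon$. Then $t=\Theta(\varepsilon^{2\vartheta})$, which proves the theorem. □

The values of $m$ satisfying (5.1) fill an interval of length at least $ct$. So if $\alpha,\beta,\delta$ are rational, then $m$, $u$ and $x^0$ can be taken rational with $O(\log(1/t))$ binary digits. The number of iterations is then exponential in the length of the data, although $M$ has condition number 1. By the proof of Lemma 5.1, gradient steps alone need only $O(\log(1/\varepsilon))$ iterations on the whole class.

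## 6. Final Remarks

For rational parameters, $\sqrt{\beta(\beta-\alpha)}$ is the radius of the largest open ball about $\beta I$ on which Algorithm 2.1 is always finite. In every larger ball its termination is undecidable, and inside the ball no bound on the number of iterations can depend only on the dimension and the condition number of $M$.

Both effects come from indices at which $y_\alpha(x)$ lies on a bound while $y_\beta(x)$ does not. The corresponding Hessians are not covered by the nonsingularity result [7, Theorem 6.1], which uses the same partition of the indices for $\alpha$ and $\beta$.

Theorem 4.1 is stable under small changes of the starting point. By Proposition 3.1, it does not survive a perturbation of $M$ that makes all matrices (2.3) nonsingular. It also depends on the rule used for singular systems, since in our examples $d=-x$ always solves the Newton equation and would end the run. We do not know whether some rule that sees only $V_k$ and $G(x^k)$ makes the method finite for every P-matrix. We have also left open the boundary case $\|M-\beta I\|=\omega$.
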